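# Short Proofs of Reduction and Separation in Quasi-Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper gives elementary proofs of two theorems of Cozman on Quasi-Bayesian (credal) networks. The main one reduces inference with a natural extension to a program on the imprecise variables and their ancestors. It is proved by deleting one precise leaf at a time: the constraint at the leaf is already the required factorization, and all other constraints change only by scalar factors. The other theorem, on d-separation in type-1 extensions, also comes down to discarding a scalar factor. Both proofs start from the definitions, and both allow zero probabilities.*

## 1 INTRODUCTION

A *Quasi-Bayesian network* attaches sets of conditional distributions to the nodes of a directed acyclic graph. The local sets can be combined in several ways, and Cozman [2] proved a theorem for each of two combinations. In the *type-1 extension*, d-separation implies independence in the sense of Walley (Section 4). In the *natural extension*, posterior bounds can be computed on the subnetwork formed by the imprecise nodes and their ancestors (Section 5).

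The second result underlies the algorithms that [2] names as its main technical contribution, so it is taken here as the main theorem. Its original proof removes all precise variables outside the subnetwork at once. That step needs a lemma on subsets of nondescendants and the characterization of Bayesian networks by the Markov condition. This paper shows that neither is needed if the variables are removed one leaf at a time. The theorem on type-1 extensions is proved as well, without appeal to the d-separation theorem for Bayesian networks.

The theorems are Cozman's; the contribution of this paper is the proofs in Appendix A. Earlier work is cited for credit and comparison only.

## 2 BACKGROUND MATERIAL

### 2.1 GRAPHICAL MODELS

Let $G$ be a directed acyclic graph on a finite set $V$. Each node $i$ carries a variable $X_i$ with finitely many values. For $I\subseteq V$, a joint value of $X_I$ is written $x_I$. For a distribution $p$ and an event $E$, the symbol $p(X_I,E)$ denotes the *vector* with entries $p(x_I,E)$.

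The parents of $i$ form the set $\mathrm{pa}(i)$. The set $\mathrm{nd}(i)$ of nondescendants consists of all nodes except $i$ and its descendants; it includes $\mathrm{pa}(i)$. A *leaf* is a node without children. A set is *ancestral* if it contains the parents of its members. If $U\ne V$ is ancestral, then there is a leaf outside $U$: start outside $U$ and follow arrows for as long as possible.

A choice of one conditional probability table $q_i$ per node gives the distribution

$$p(x_V)=\prod_{i\in V}q_i(x_i\mid x_{\mathrm{pa}(i)}). \tag{1}$$

Its marginal on an ancestral set $U$ is $\prod_{i\in U}q_i$, as one sees by summing out leaves.

A *path* is a sequence of distinct nodes in which consecutive nodes are joined by an arrow, in either direction. Paths of length zero are allowed. An interior node is a *collider* if both adjacent arrows of the path point to it. For disjoint sets $A,B,C$, the set $C$ *d-separates* $A$ from $B$ if every path from $A$ to $B$ has an interior noncollider in $C$, or a collider with no directed path to $C$ [10].

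### 2.2 QUASI-BAYESIAN THEORY

**Credal sets** A credal set $K$ is a convex set of distributions. As in [2], the local credal sets are nonempty polytopes.

**Conditionalization** Bayes rule is applied to every member of $K$ for which it is defined:

$$K(X_A\mid E)=\{p(X_A\mid E): p\in K,\ p(E)>0\}.$$

The event $E$ is *possible* if $p(E)>0$ for some $p\in K$. In that case $\overline p(D\mid E)$ is the supremum of $p(D\mid E)$ over these $p$.

**Independence** The concept is Walley's [12], in the form used in [2].

**Definition 1** *$X_B$ is irrelevant to $X_A$ given $X_C$ if $K(X_A\mid x_B,x_C)=K(X_A\mid x_C)$ for every possible $(x_B,x_C)$. Independence given $X_C$ means irrelevance in both directions.*

## 3 LOCALLY DEFINED QUASI-BAYESIAN NETWORKS

A network assigns to each node $i$ of $G$ a local credal set of tables $q_i(X_i\mid X_{\mathrm{pa}(i)})$. The node is *precise* if there is only one such table, and *imprecise* otherwise. An *extension* is a joint credal set built from these local sets.

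An ancestral set $S$ inherits a network: keep the induced graph $G_S$ and the local sets of its nodes. Deleting a leaf is a special case.

## 4 TYPE-1 EXTENSION

Let $P$ be the set of products (1) obtained by choosing an extreme table freely at each node. The type-1 extension is the convex hull of $P$.

**Theorem 1** *If $C$ d-separates $A$ from $B$, then $X_A$ and $X_B$ are independent given $X_C$ in the type-1 extension. (Proof in Appendix A.1.)*

The sketch in [2] relies on three results: the d-separation theorem for Bayesian networks, the attainment of posterior lower expectations at extreme points, and the duality between lower expectations and credal sets. The proof given here shows directly that the two conditional credal sets generate the same cone.

The sketch also conditions each extreme point on $(x_B,x_C)$, which requires that event to have positive lower probability. No such restriction is made here (see Section 6).

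The graphical part of the argument is classical. Passing to an ancestral set and splitting the factors into two groups is the method of Lauritzen et al. [9]. The pruned graph of Lemma 1 is Darwiche's [5], and Di Guardia et al. [8] adapt it in a recent direct proof for Bayesian networks. For credal sets, de Cooman et al. [7] derive irrelevance from a factorization property under the same conditioning rule. Further d-separation theorems for credal networks are given by Cozman [4] and by Bronevich and Rozenberg [1].

## 5 NATURAL EXTENSION

### 5.1 IRRELEVANCE CONSTRAINTS FOR NONDESCENDANTS

As in [2], suppose now that a local set $K(X_i\mid x_{\mathrm{pa}(i)})$ is specified separately for each value of the parents. Let $\Gamma_i(x_{\mathrm{pa}(i)})$ be the cone of nonnegative multiples of its members. If the local set is described by inequalities $\sum_j\gamma_jv_j\le\gamma_0$, then this cone consists of the nonnegative vectors satisfying $\sum_j\gamma_jv_j\le\gamma_0\sum_jv_j$.

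The judgement that the nondescendants of $i$ are irrelevant to $X_i$ given its parents is encoded in [2, Section 5.4] by the *constraint at $i$*:

$$p(X_i,x_{\mathrm{nd}(i)})\in\Gamma_i(x_{\mathrm{pa}(i)})\quad\text{for every }x_{\mathrm{nd}(i)}. \tag{2}$$

The natural extension $N(G)$ is the set of distributions that satisfy (2) at every node. Computing $\overline p(D\mid E)$ over $N(G)$ is a linear fractional program with one unknown for each value of $X_V$.

If $S$ is ancestral, a directed path between nodes of $S$ stays in $S$. So $N(G_S)$ consists of the distributions $r$ of $X_S$ such that

$$r(X_i,x_{\mathrm{nd}(i)\cap S})\in\Gamma_i(x_{\mathrm{pa}(i)})\quad\text{for every }i\in S\text{ and }x_{\mathrm{nd}(i)\cap S}. \tag{3}$$

Written as inequalities, these are the reduced constraints (5) of [2].

### 5.2 THE REDUCED PROGRAM

Let $S$ be an ancestral set that contains all imprecise nodes. The choice in [2] is the smallest one, consisting of the imprecise nodes and their ancestors. Put $W=V\setminus S$ and, for an event $F$, define

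$$q(x_W\mid x_S)=\prod_{w\in W}q_w(x_w\mid x_{\mathrm{pa}(w)}),\qquad h_F(x_S)=\sum_{x_W:\,(x_S,x_W)\in F}q(x_W\mid x_S).$$

**Theorem 2** *The natural extension is*

$$N(G)=\{\,r(X_S)\,q(X_W\mid X_S): r\in N(G_S)\,\}. \tag{4}$$

*Consequently, for every event $D$ and all possible evidence $E$,*

$$\overline p(D\mid E)=\sup_r\ \frac{\sum_{x_S}h_{D\cap E}(x_S)\,r(x_S)}{\sum_{x_S}h_E(x_S)\,r(x_S)}, \tag{5}$$

*where $r$ ranges over the distributions that satisfy (3) and give a positive denominator. (Proof in Appendix A.2.)*

When $D$ fixes the value of a queried variable, this is Theorem 2 of [2]. The statement there uses one symbol $q'$ in both numerator and denominator. If the queried variable lies in $W$, it must be summed out in the denominator, as is done in (5) and in the worked example of [2].

By (4), the full and reduced programs take exactly the same values, so lower bounds are covered too. They also give the same values of $p(E)$. The reduction therefore remains valid under the convention of [2, Section 5.2], which makes the posterior bound vacuous when $E$ has lower probability zero.

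### 5.3 COMPARISON WITH EARLIER PROOFS

The proof in [2, Appendices A.2 and A.3] has four steps:

1. It combines constraints to show that they persist when one conditions on only some of the nondescendants.
2. It deduces that the variables in $W$ satisfy a Markov condition given $X_S$, and invokes the characterization of Bayesian networks to identify their conditional distribution.
3. For each remaining node, it splits $W$ into descendants and nondescendants and factors that conditional distribution accordingly.
4. It sums out one factor and cancels the other, with a separate case for nodes without nondescendants.

For a leaf, *every* other node is a nondescendant. The constraint at a precise leaf is therefore the desired factorization itself, and steps 1 and 2 disappear. Only one table is removed at a time, so step 3 has nothing to factor. What remains is Cozman's cancellation, applied to a single table. Zero entries cause no difficulty, because each distribution in the table sums to one.

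Leaf deletion is a familiar device for precise models [9, 11]. Here it is applied to the whole feasible set (2), so the deleted leaf may be observed or queried.

The theory of natural extensions was developed further in [3], under positivity conditions. De Bock [6] removes those conditions and presents general marginalization, factorization and iterated expectation properties. These properties reach beyond Theorem 2, but their proofs use lower previsions and sets of desirable gambles. The comparison above is made with [2] because its proof is the shortest earlier one known to me; I have not examined the proofs in [1] and [3].

## 6 EXAMPLES

**Natural extension** The network in [2, Section 6] has five binary variables and the arrows $F\to L$, $F\to D$, $B\to D$, $D\to H$. Only $F$ and $B$ are imprecise.

Delete $H$, then $L$, then $D$, and follow the constraint at $B$. It initially concerns the vectors $p(B,x_F,x_L)$. Deleting the descendant $H$ does not change them. When $L$ is deleted, they are written as $q_L(x_L\mid x_F)\,p(B,x_F)$ and the scalar is dropped. Deleting the descendant $D$ again changes nothing.

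Four unknowns remain, the probabilities of $(f,b)$, $(f,b^c)$, $(f^c,b)$ and $(f^c,b^c)$. For the query $d$ and the evidence $l$, the tables of [2] give

$$h_{d\cap l}=(0.48,\ 0.06,\ 0.005,\ 0.035),\qquad h_l=(0.6,\ 0.6,\ 0.05,\ 0.05),$$

and (5) is the program solved there.

**Zero probabilities** Take two binary variables, and let $K$ be the convex hull of the point masses at $(0,0)$ and $(1,1)$. Both extreme points factorize. Yet $K(X_1\mid X_2=0)$ is a single point mass, while $K(X_1)$ contains every distribution. Factorization of extreme points is therefore not enough for Theorem 1 when probabilities can vanish. Appendix A.1 uses the further fact that, in a type-1 extension, tables at different nodes are chosen freely.

## 7 CONCLUSION

Conditional credal sets are conveniently handled before normalization, because a cone is unaffected by positive scalar factors. For natural extensions, this reduces Cozman's theorem to the deletion of one precise leaf. For type-1 extensions, it turns a factorization into an equality of credal sets.

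Neither proof uses the geometry of the local sets. Both remain valid for arbitrary nonempty local sets, provided that $P$ is formed from all their tables and $N(G)$ is defined by (2).

## A PROOFS

The two proofs are independent of each other.

### A.1 THEOREM 1

Let $U$ consist of $A\cup B\cup C$ and all its ancestors. Let $H$ be the graph $G_U$ with every arrow out of $C$ removed. The following lemma is one direction of Darwiche's criterion [5].

**Lemma 1** *No path in $H$ joins $A$ to $B$.*

*Proof.* Otherwise take such a path $\pi$ with the fewest colliders. No interior noncollider of $\pi$ is in $C$, since no arrow of $H$ leaves $C$. By d-separation, some collider $v$ of $\pi$ has no directed path to $C$. As $v\in U$, it has a directed path $\delta$ to $A$ or to $B$; by symmetry, say to $A$. This path avoids $C$, so it lies in $H$.

Follow $\delta$ backwards from its end in $A$ until it first meets the part of $\pi$ from $v$ to $B$, and continue along $\pi$ to $B$. Every collider of the resulting path is a collider of $\pi$ strictly after $v$. This contradicts the choice of $\pi$. ∎

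*Proof of Theorem 1.* The members of the extension $K$ are the mixtures of members of $P$, and conditioning is normalization. Hence

$$K(X_A\mid E)=\text{the set of probability vectors in }\operatorname{cone}\{p(X_A,E):p\in P\}, \tag{6}$$

where "cone" denotes the set of finite nonnegative combinations.

Let $L$ be the set of nodes joined to $A$ in $H$, and let $R=U\setminus L$. Then $A\subseteq L$, and $B\subseteq R$ by Lemma 1. Each node of $U$ is on the same side as all its parents outside $C$.

Fix a possible $(x_B,x_C)$. With $x_C$ fixed, the products $\prod_{i\in L}q_i$ and $\prod_{i\in R}q_i$ involve only the variables in $L\setminus C$ and in $R\setminus C$, respectively. Summing out $U\setminus(A\cup B\cup C)$ gives, for every $p\in P$,

$$p(X_A,x_B,x_C)=g(x_B)\,f(X_A),\qquad p(X_A,x_C)=\Big(\sum_{x_B'}g(x_B')\Big)f(X_A).$$

Here $f\ge0$ depends only on the tables chosen in $L$, and $g\ge0$ only on those chosen in $R$.

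Since $(x_B,x_C)$ is possible, some choice in $R$ has $g(x_B)>0$. That choice makes both scalars positive, and it can be combined with every choice in $L$. So each of the two families of vectors generates the same cone as the family of all vectors $f$. By (6), $K(X_A\mid x_B,x_C)=K(X_A\mid x_C)$. Exchanging $A$ and $B$ gives the other irrelevance. ∎

### A.2 THEOREM 2

We prove (4) by induction on $|W|$. There is nothing to prove if $W$ is empty. Otherwise $W$ contains a leaf $w$, which is precise. Let $G'$ be $G$ without $w$.

All other nodes are nondescendants of $w$. So the constraint at $w$ says that each vector $p(X_w,x_{V\setminus\{w\}})$ is a nonnegative multiple of $q_w(X_w\mid x_{\mathrm{pa}(w)})$. Equivalently,

$$p=p'\,q_w\quad\text{for a distribution }p'\text{ of }X_{V\setminus\{w\}}.$$

Take any $p$ of this form and any node $i\ne w$. The nondescendants of $i$ in $G'$ are $\mathrm{nd}(i)\setminus\{w\}$, and they include $\mathrm{pa}(i)$. Fix a value $u$ of these variables. In $G'$, the constraint at $i$ tests the vector $p'(X_i,u)$ for membership in the cone $\Gamma_i(u_{\mathrm{pa}(i)})$. In $G$, it tests the following vectors against the same cone.

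- If $w$ is a descendant of $i$, it tests $p(X_i,u)=p'(X_i,u)$.
- Otherwise no parent of $w$ is $i$ or a descendant of $i$, so $u$ fixes the parents of $w$. For each $x_w$, the constraint then tests
$$p(X_i,u,x_w)=q_w(x_w\mid u_{\mathrm{pa}(w)})\;p'(X_i,u).$$
These scalars are nonnegative, and at least one of them is positive.

In both cases the tests in $G$ and in $G'$ are equivalent. Thus $N(G)=\{p'q_w:p'\in N(G')\}$, and the induction hypothesis for $G'$ gives (4).

Finally, $p=rq$ gives $p(F)=\sum_{x_S}h_F(x_S)\,r(x_S)$ for every event $F$. Taking $F=D\cap E$ and $F=E$ yields (5). ∎
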